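# Fast High Breakdown Estimators With Half of Affine Equivariance, and the Hardness of Getting More

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast high breakdown estimators of multivariate location and dispersion have been obtained by giving up affine equivariance. This paper asks how much must be given up. For $n$ cases and $p$ variables, an estimator computed in $O(n^3)$ operations is shown to be equivariant under a group with about half of the $p^2$ parameters of a linear transformation, including about half of the $p(p+1)/2$ parameters of a triangular one. For data in general position its breakdown value is at least that of the minimum covariance determinant estimator. It is $\sqrt n$ consistent at unimodal elliptically contoured distributions with fourth moments.

Unless NP = RP, neither limiting fraction can be raised above one half by a polynomial time estimator that withstands a fixed proportion of outliers when $n$ is a fixed multiple of $p$. This negative result is for connected groups with an efficiently computable rational Lie algebra, and for estimators whose bounds under contamination have polynomially many digits.

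KEY WORDS: breakdown value, computational complexity, equivariance, multivariate location and dispersion, symplectic group.

## 1. INTRODUCTION

A *multivariate location and dispersion (MLD) estimator* computes a vector $T$ and a symmetric matrix $C$ from cases $x_1,\dots,x_n\in\mathbb R^p$, where $n>p$. The classical estimator $(\bar x,S)$ consists of the sample mean and covariance matrix. Write
$$D_i^2(T,C)=(x_i-T)^TC^{-1}(x_i-T),$$
and let $D^2_{(h)}$ be the $h$th smallest of these squared distances. An *elliptically contoured (EC)* density is proportional to $g[(x-\mu)^T\Sigma^{-1}(x-\mu)]$, and is unimodal if $g$ is nonincreasing.

Let $G$ be a group of nonsingular matrices. The estimator is *$G$-equivariant* if replacing each $x_i$ by $Ax_i+b$ replaces $(T,C)$ by $(AT+b,ACA^T)$, for all $A\in G$ and $b\in\mathbb R^p$. For *affine equivariance*, $G$ contains every nonsingular matrix.

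The clean data are in *general position* if no hyperplane contains $p+1$ cases. The *breakdown value* is the smallest fraction of replaced cases that can send $\|T\|$ to $\infty$, or an eigenvalue of $C$ to $0$ or $\infty$. A high breakdown (HB) estimator has breakdown value tending to $1/2$. The minimum covariance determinant (MCD) and minimum volume ellipsoid (MVE) estimators of Rousseeuw (1985) can attain $\lfloor (n-p+1)/2\rfloor/n$, the maximum under affine equivariance (Davies 1987). See Davies and Gather (2005) for the role of the group in such bounds.

MCD and MVE are NP-hard to compute (Bernholt 2006). Olive and Hawkins (2008) obtain fast HB estimators from a median ball start that is not affine equivariant. Other fast estimators keep equivariance under changes of units (Maronna and Zamar 2002; Hubert, Rousseeuw and Verdonck 2012), or under rotations and a common scale (Raymaekers and Rousseeuw 2019).

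Two numbers measure how much equivariance is kept. The first is $\dim G$, out of a possible $p^2$. The second is the dimension of a triangular subgroup of $G$, out of a possible $p(p+1)/2$. Triangular matrices with positive diagonal parametrize the dispersion matrices $\Sigma=AA^T$. So the second number is the dimension of a family of dispersion matrices on which the estimator behaves exactly as it does for spherical data. For the groups of the fast estimators above, it is at most $p$.

This paper shows that these dimensions can be about $p^2/2$ and $p^2/4$ simultaneously. For the converse, the bound implicit in the breakdown value has to be made explicit.

**Definition.** An MLD estimator is *resistant* for sample size $n=n(p)$ if there are a constant $\gamma>0$ and a polynomial $q$, both free of $p$, with the following property. Suppose the clean data are in general position and have integer entries of absolute value at most $2^\ell$. If at most $\gamma n$ cases are replaced, then the eigenvalues of $C$ lie in $[2^{-q(n+\ell)},2^{q(n+\ell)}]$.

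The usual determinant argument, used again in Theorem 1, gives such bounds for MCD and MVE. An estimator runs in *polynomial time* if, on integer data, it can be computed to any requested number of digits in time polynomial in that number and the length of the data.

Theorem 8 considers connected groups with an efficiently computable rational Lie algebra, and polynomial time equivariant estimators that are resistant for $n=Kp$. Unless NP = RP, the two dimensions cannot exceed $p^2/2+p^{1+\epsilon}$ and $p^2/4+p^{1+\epsilon}$, respectively, for all large $p$. If the group includes all changes of units, the bound drops to $p^{1+\epsilon}$. Here NP = RP would mean that every problem in NP has a randomized polynomial time algorithm.

The results of Bernholt (2006) concern particular criteria. Hardt and Moitra (2013) show that robust subspace recovery is hard under the small set expansion conjecture. Neither paper asks which groups are feasible. The polynomial time methods of Ivkov and Kothari (2022) and Novikov (2025) make distributional assumptions on the clean data, while the breakdown statements here assume only general position.

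Section 2 constructs HB estimators from invariant multilinear forms. Section 3 shows that every group that is too large contains the transformations of a large regression model. Section 4 shows that such a regression cannot be fitted quickly and resistantly, and proves the converse.

## 2. PRACTICAL HB ESTIMATORS WITH LARGE GROUPS

A multilinear form $F$ of order $k\ge1$ is *relatively invariant* if for each $A\in G$ there is a number $a\neq0$ with
$$F(Av_1,\dots,Av_k)=aF(v_1,\dots,v_k)\quad\text{for all }v_1,\dots,v_k.$$
Call $v$ a *null vector* of $F$ if $F(v_1,\dots,v_{k-1},v)=0$ for all $v_1,\dots,v_{k-1}$.

**Assumption (F1):** A finite list of relatively invariant forms is given, and they have no common nonzero null vector.

Let $h=\lfloor(n+p+1)/2\rfloor$. The estimator is computed in four steps.

1. For each form $F$ in the list, let $d_1,\dots,d_{k-1}$ range over the differences $x_i-x_j$, and define $z$ by $z^Tv=F(d_1,\dots,d_{k-1},v)$. Let $\mathcal D$ be the set of nonzero directions $z$ so obtained.
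2. Let $m(z)=\mathrm{MED}(z^Tx_i)$, and let $\sigma(z)$ be the $h$th smallest of the $|z^Tx_i-m(z)|$. Compute
$$O_i=\max_{z\in\mathcal D}\frac{|z^Tx_i-m(z)|}{\sigma(z)}.$$
3. Let $(T_0,C_0)$ be the classical estimator computed from the cases with $O_i\le O_{(h)}$, and let $(T_1,C_1)=(\bar x,S)$.
4. Put $\tilde C_j=D^2_{(h)}(T_j,C_j)\,C_j$. Use $(T_1,\tilde C_1)$ if $\det\tilde C_1\le2\det\tilde C_0$, and use $(T_0,\tilde C_0)$ otherwise.

If a step is undefined because the data are degenerate, use the classical estimator.

Step 2 is the outlyingness of Stahel (1981) and Donoho (1982), restricted to finitely many directions. For the Euclidean inner product these are the directions through two cases used by Hubert, Rousseeuw and Vanden Branden (2005). Step 4 follows Olive and Hawkins (2008), who let a HB criterion choose between a consistent fit and a HB fit. The point of the next theorem is that the forms need not define a distance.

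**Theorem 1.** Suppose (F1) holds.

a) The estimator is $G$-equivariant.

b) For clean data in general position, its breakdown value is at least $\lfloor(n-p+1)/2\rfloor/n$.

c) Suppose the forms have bounded order and integer coefficients, and can be listed in time polynomial in $p$. Then the estimator runs in polynomial time and is resistant for every $n\ge3p$.

d) Let $p$ be fixed and let the cases be iid from a unimodal EC distribution with finite fourth moments. Then the estimator is $\sqrt n$ consistent for $(\mu,c\Sigma)$, where $c$ is the median of $(x-\mu)^T\Sigma^{-1}(x-\mu)$.

**Proof.** a) After the data are transformed, the projections $z^Tx_i$ on a direction from Step 1 become $az^Tx_i$ plus a constant, with $a\ne0$. Hence the $O_i$ are unchanged. Both fits in Step 3 are then equivariant, and the ratio of determinants in Step 4 is unchanged. Whether a step is defined is also unchanged.

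b) Replace at most $\lfloor(n-p-1)/2\rfloor$ cases. Then at least $h$ clean cases remain, and any $h$ cases include $p+1$ clean ones. Let $R$ bound the norms of the clean cases. Let $\delta>0$ be the smallest width of a slab that contains $p+1$ clean cases. For every unit vector $z$,
$$|m(z)|\le R\quad\text{and}\quad \delta/2\le\sigma(z)\le2R.$$
Each clean case therefore has $O_i\le4R/\delta$, and so $O_{(h)}\le4R/\delta$.

The differences of the remaining clean cases span $\mathbb R^p$. By multilinearity, a vector orthogonal to all directions computed from these differences is a common null vector, and hence is zero. So $\mathcal D$ contains a basis $z_1,\dots,z_p$ computed from clean cases alone. Only finitely many such bases are possible. Thus there is a $\zeta>0$, depending only on the clean data and the forms, with
$$\max_j|z_j^Tx|/\|z_j\|\ge\zeta\|x\|\quad\text{for all }x.$$
It follows that every case retained in Step 3 has norm at most $R_1=(R+8R^2/\delta)/\zeta$.

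The matrix $C_0$ is nonsingular, and its eigenvalues are at most $2R_1^2$. The retained cases have $D_i^2(T_0,C_0)\le n$. Hence the final estimator has $\det C\le2(2nR_1^2)^p$. The ellipsoid $\{x:(x-T)^TC^{-1}(x-T)\le1\}$ covers $p+1$ clean cases, so
$$\lambda_{\min}(C)\ge\frac{\delta^2}4,\qquad
\lambda_{\max}(C)\le2(2nR_1^2)^p\Big(\frac4{\delta^2}\Big)^{p-1},\qquad
\|T\|\le R+\sqrt{\lambda_{\max}(C)}.\tag{1}$$

c) There are polynomially many directions, and the steps use only sorting and rational linear algebra. A nonsingular integer matrix $B$ has smallest singular value at least $\|B\|^{1-p}$. So for integer clean data, $\log R$, $\log(1/\delta)$ and $\log(1/\zeta)$ are bounded above by a polynomial in $n+\ell$. Now (1) gives resistance with $\gamma=1/6$.

d) The classical estimator is $\sqrt n$ consistent for $(\mu,c_X\Sigma)$, for some $c_X>0$. Uniformly in $i$,
$$D_i(\bar x,S)=D_i(\mu,c_X\Sigma)\,[1+O_P(n^{-1/2})]+O_P(n^{-1/2}).$$
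The density of $D_i(\mu,c_X\Sigma)$ is bounded away from zero near its median, and $h/n=1/2+O(1/n)$. Hence $(T_1,\tilde C_1)$ is $\sqrt n$ consistent for $(\mu,c\Sigma)$.

The ellipsoid of $(T_0,\tilde C_0)$ covers half of the cases. By the uniform law of large numbers for ellipsoids, its probability is at least $1/2-o_P(1)$. Since $g$ is nonincreasing, an ellipsoid with center $\mu$ and shape $\Sigma$ has the least volume among sets of a given probability. Thus $\det\tilde C_0\ge\det(c\Sigma)-o_P(1)$, and Step 4 selects $(T_1,\tilde C_1)$ with probability tending to one. □

**Example 1.** Let $J_{i,p+1-i}$ equal $1$ for $i\le(p+1)/2$ and $-1$ for larger $i$, and let the other entries of $J$ be zero. Use the single form $F(u,v)=u^TJv$, and call the result the *symplectic estimator*. It is equivariant under every $A$ for which $A^TJA$ is a nonzero multiple of $J$.

For even $p$, the Lie algebra of this group is spanned by the identity and the matrices $B$ with $JB$ symmetric. Such a $B$ is upper triangular if and only if $(JB)_{ij}=0$ for $i+j\le p$. So the group and its upper triangular subgroup have dimensions
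$$\frac{p^2}2+\frac p2+1\qquad\text{and}\qquad\frac{p^2}4+\frac p2+1.\tag{2}$$
For odd $p$, setting the middle variable aside gives at least (2) with $p-1$ in place of $p$.

Once the numbers $x_i^TJx_j$ are known, each direction costs $O(n)$ operations, so the total is $O(n^3)$. If $n\ge 2p+1$ and dependence on the order of the cases is acceptable, the cost can be cut to $O(n^2p)$. Split the cases into groups of $2p+1$ to $4p+1$ cases, and use only differences within groups. Under the contamination in part b) some group contains $p+1$ clean cases, so the proof is unchanged.

To see what the group contains, let $p$ be even and write $x=(u,v)$, where $v$ lists the last $p/2$ variables in reverse order. The estimator is equivariant under $(u,v)\mapsto(Au,A^{-T}v)$ for every nonsingular $A$. Quantities and prices transform in this way when goods are rebundled. It is also equivariant under $(u,v)\mapsto(u,v+Bu)$ for every symmetric $B$.

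**Example 2.** Suppose $G$ is connected and includes all changes of units, so that its Lie algebra $\mathfrak g$ contains the diagonal matrices. Taking commutators with diagonal matrices shows that $\mathfrak g$ is spanned by the matrix units $E_{jl}$ that it contains. Let $I_j=\{l:E_{jl}\in\mathfrak g\}$.

Since $[E_{jl},E_{li}]=E_{ji}$ for $i\ne j$, we have $I_l\subseteq I_j$ whenever $l\in I_j$. So each element of $G$ maps the subvector indexed by $I_j$ to a nonsingular linear function of itself. The determinant of $|I_j|$ such subvectors is relatively invariant, and these $p$ determinants satisfy (F1). Theorem 1 gives a polynomial time estimator if the elemental set sizes $|I_j|$ are bounded.

The next result shows that, among semisimple groups, only large factors of special linear type can cause difficulty.

**Corollary 2.** Fix $m_0\ge4$. Let $G$ be connected and semisimple, with Lie algebra given by a basis of integer matrices. Suppose the complexified Lie algebra has no ideal $\mathfrak{sl}(m,\mathbb C)$ with $m>m_0$. Then integer forms of order $k=m_0!$ satisfying (F1) can be computed from the basis in polynomial time, however $G$ acts on $\mathbb R^p$.

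**Proof.** The Weyl group of each simple ideal has an element with no nonzero fixed vector and with order dividing $k$. Use an $m$-cycle for type $A_{m-1}$ and a Coxeter element, of order 12, for $E_6$. For $D_m$ with $m$ odd, use $(t_1,\dots,t_m)\mapsto(-t_2,t_1,-t_3,\dots,-t_m)$. For all other types use $-1$. The product $\tau$ of these elements satisfies $\sum_{i=0}^{k-1}\tau^i\lambda=0$ for every weight $\lambda$.

Kumar (1988) proved that if two irreducible representations have extremal weights $\lambda$ and $\nu$, then their tensor product contains the irreducible representation with extremal weight $\lambda+\nu$. By induction, the $k$th tensor power of each irreducible representation contains the trivial one.

So each irreducible summand of $\mathbb C^p$ carries a nonzero invariant form of order $k$. Its null vectors in that summand form a proper invariant subspace, which must be zero. Hence the invariant forms of order $k$ on $\mathbb C^p$ have no common nonzero null vector. They are the solutions of an integer linear system in $p^k$ unknowns, and an integer basis of solutions gives the list. □

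## 3. LARGE GROUPS CONTAIN LARGE REGRESSIONS

Say that a matrix Lie algebra $\mathfrak g$ *contains a regression on $r$ predictors* if the following holds after a linear change of variables. A case can be written as $x=(Y,X,z)$, where $Y\in\mathbb R^c$ for some $c\ge1$, $X$ is a $c\times r$ matrix, and $z$ holds the remaining variables. Moreover, for every $b\in\mathbb R^r$, the map
$$N_b:(Y,X,z)\mapsto(Xb,0,0)$$
lies in $\mathfrak g$. The group then contains $\exp N_b=I+N_b$, which sends $Y$ to $Y+Xb$. Any smaller value of $r$ is obtained by moving columns of $X$ into $z$.

The following lemma goes back to Flanders (1962). Its use for forms built from commutators follows Duflo and Vergne (1969).

**Lemma 3.** Let $\Phi$ have the largest rank in a linear space of real matrices. If $e^T\Phi=0$ and $\Phi f=0$, then $e^T\Psi f=0$ for every $\Psi$ in the space.

**Proof.** Choose bases in which $\Phi=\mathrm{diag}(I_m,0)$. For $i,j>m$, the minor of $\Phi+t\Psi$ on rows $1,\dots,m,i$ and columns $1,\dots,m,j$ vanishes for all $t$. Its coefficient of $t$ is $\Psi_{ij}$. □

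**Theorem 4.** Let $2\le r<p$. A Lie algebra $\mathfrak g$ of real $p\times p$ matrices contains a regression on $r$ predictors if any of the following holds.

i) $\dim\mathfrak g>p^2/2+rp/2$.

ii) $\mathfrak g$ is upper triangular and $\dim\mathfrak g>p^2/4+rp/2$.

iii) $\mathfrak g$ contains the diagonal matrices and $\dim\mathfrak g>rp$.

If $\mathfrak g$ is given by a basis of integer matrices, a rational change of variables can be found in polynomial time with probability at least $1/2$.

**Proof.** We use the fact that if an alternating form of rank $2\rho$ vanishes on a subspace, then the subspace has codimension at least $\rho$.

i) Let $\mathfrak g^\perp=\{\phi:\mathrm{tr}(\phi A)=0\text{ for all }A\in\mathfrak g\}$. For $\phi\in\mathfrak g^\perp$, define an alternating form on all $p\times p$ matrices by
$$\omega_\phi(A,B)=\mathrm{tr}(\phi[A,B])=\mathrm{tr}([\phi,A]B).$$
It vanishes on $\mathfrak g$, because $\mathfrak g$ is closed under commutators. Its null space $\mathfrak z$ is the set of matrices that commute with $\phi$. Therefore
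$$\dim\mathfrak g\le(p^2+\dim\mathfrak z)/2.\tag{3}$$
Choose $\phi$ so that $\omega_\phi$ has the largest rank. By Lemma 3, $\mathrm{tr}(\psi[A,B])=0$ for all $\psi\in\mathfrak g^\perp$ and $A,B\in\mathfrak z$. Hence $[\mathfrak z,\mathfrak z]\subseteq\mathfrak g$.

The rational canonical form of $\phi$ gives $\mathbb R^p=V_1\oplus\dots\oplus V_m$. Here $V_j=\mathbb R[t]/(\chi_j)$, the matrix $\phi$ acts as multiplication by $t$, and the nonconstant polynomial $\chi_1$ divides every $\chi_j$. A matrix in $\mathfrak z$ is determined by its values on the $m$ cyclic generators, so $\dim\mathfrak z\le mp$. By (3), $m\ge r+1$.

For $j\ge2$, let $B_j$ map $V_j$ onto $V_1$ by reduction modulo $\chi_1$, and let it vanish on the other summands. Let $P_1$ be the projection on $V_1$. These matrices lie in $\mathfrak z$, so $B_j=[P_1,B_j]\in\mathfrak g$. Let $Y$ be the $V_1$ component of $x$, and let $X$ have columns $B_2x,\dots,B_{r+1}x$. Let $z$ complete $X$ to a set of coordinates on $V_2\oplus\dots\oplus V_m$. Then $N_b=\sum_jb_jB_{j+1}\in\mathfrak g$.

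ii) Now take $\mathfrak g^\perp$ with respect to $\langle\phi,A\rangle=\mathrm{tr}(\phi^TA)$, and put $m=\lfloor(p-r+1)/2\rfloor$. For $\phi\in\mathfrak g^\perp$, let $\Phi$ be the block in the first $m$ rows and last $p-m$ columns, with its columns in reverse order. For $i\le m$, let $\Phi_i$ be the leading $i\times(i+r-1)$ submatrix of $\Phi$. A generic $\phi$ maximizes the ranks of all the $\Phi_i$ at once. Fix such a $\phi$.

Suppose some $\Phi_i$ has rank less than $i$. Then it has a left null vector $e\neq0$ and $r$ independent right null vectors $f_j$. Place these vectors in the original coordinates and pad them with zeros. By Lemma 3, $ef_j^T\in\mathfrak g$. Also $f_j^Te=0$, since the supports are disjoint. This is a regression with $c=1$ and predictors $f_j^Tx$.

Suppose instead that every $\Phi_i$ has rank $i$. Consider the form $\langle\phi,[A,B]\rangle$ on the upper triangular matrices. It vanishes on $\mathfrak g$. It also vanishes on the space $\mathcal P$ of matrices supported in the upper right $m\times(p-m)$ block. So its rank is at least $2\rho$, where $\rho$ is the rank of the pairing between $\mathcal P$ and the block diagonal upper triangular matrices.

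The commutator of $\mathrm{diag}(D_1,D_2)$ with the block $B\in\mathcal P$ is the block $D_1B-BD_2$. After the reversal of columns, this gives
$$\rho=\dim\{L\Phi+\Phi U: L\text{ lower triangular},\ U\text{ upper triangular}\}.$$
Gaussian elimination gives $\Phi=L_0\Pi U_0$, where $L_0$ and $U_0$ are nonsingular lower and upper triangular matrices and $\Pi$ is a partial permutation matrix. Replacing $\Phi$ by $\Pi$ changes neither $\rho$ nor the ranks of the leading submatrices. Thus each of the first $i$ rows of $\Pi$ has a one, and these ones lie in the first $i+r-1$ columns.

The matrices $L\Pi+\Pi U$ span all positions at, below, or to the right of a one. In row $i$ these include $i$ of the first $i+r-1$ positions and all later positions. Hence
$$\rho\ge m(p-m-r+1)=\lfloor(p-r+1)^2/4\rfloor.$$
Then $\dim\mathfrak g\le p(p+1)/2-\rho\le p^2/4+rp/2$, a contradiction.

iii) In Example 2, $\dim\mathfrak g=\sum_j|I_j|$, so some $|I_j|\ge r+1$. Use variable $j$ as the response and $r$ other variables in $I_j$ as the predictors.

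For the last claim, the conditions on $\phi$ hold off the zeros of a nonzero polynomial of degree at most $p^2$. A nonzero polynomial of degree $d$ vanishes at a uniform point with coordinates in $\{1,\dots,Q\}$ with probability at most $d/Q$ (Schwartz 1980). So a random integer combination of a basis of $\mathfrak g^\perp$ can be used. The rest is rational linear algebra. The rational canonical form, with its change of basis, can be computed in randomized polynomial time (Giesbrecht and Storjohann 2002). □

## 4. THE LIMIT FOR POLYNOMIAL TIME ESTIMATORS

Resistance is a promise only about clean data in general position. So we need hard regression problems in which the true coefficients fit most of the equations and all other coefficients fit far fewer.

Kudria and Luo (2026) prove hardness of such unique decoding problems for lattices and binary codes. The version needed here counts nonzero residuals over the reals, and it is proved below. The construction combines locally dense codes (Dumer, Micciancio and Sudan 2003), random labels in the manner of Micciancio (2001), and the rank argument for tensor squares of Austrin and Khot (2014) and Bhattiprolu, Guruswami, Lee and Ren (2025).

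The *exact cover problem* gives $N$ subsets of a set with at most $N$ elements, and asks for some of them that partition the set. It is NP-complete (Karp 1972). The *support* of a subspace is the set of positions at which some member is nonzero.

**Lemma 5.** A randomized polynomial time algorithm maps an exact cover problem to an integer $s$ and a subspace $W\subseteq\mathbb R^M$, given by integer equations. If an exact cover exists, then the following hold with probability at least $N^{-O(1)}$.

a) $W$ contains exactly one 0-1 vector $w$ with $s$ ones, and an exact cover can be read from $w$.

b) For $j=2,3$, every $j$-dimensional subspace of $W$ has support of size at least $(j-0.1)s$.

**Proof.** Let $s=250N$, let $P$ be a prime in $[s^{240},2s^{240}]$, and let $Q=P^{240}$ and $M=sQ$. Split the $M$ positions into $s$ blocks of size $Q$. A *selection* is a 0-1 vector with a single one in each block. Make the following independent random choices.

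- $H$ is a $237s\times M$ matrix with entries uniform on $\{0,\dots,P-1\}$.
- $v^\circ$ is a uniform selection.
- Each position gets label $i$ with probability $\pi=1/(10sN)$ for each $i=1,\dots,N$, and otherwise gets no label.
- Each position gets a weight uniform on $\{1,\dots,2M\}$, and a target is drawn uniformly from $\{1,\dots,2Ms\}$.

Let $\xi_i(v)$ be the sum of the entries of $v$ with label $i$. Consider four sets of linear equations in $v$.

1. Each block sums to 1.
2. $Hv=Hv^\circ$.
3. For each element to be covered, the $\xi_i(v)$ of the subsets containing it sum to 1.
4. The weighted sum of $v$ equals the target.

Multiply each right side by $\mathbf 1^Tv/s$, and let $W$ be the solution space. The 0-1 vectors in $W$ with $s$ ones are the selections that solve the original equations. For each of them, the subsets with $\xi_i>0$ form an exact cover.

*Part b).* A uniform matrix modulo $P$ with $237s$ rows and at most $3s$ columns has nullity at least $i$ with probability at most $P^{3si}P^{-237si}=P^{-234si}$. This follows from a union bound over $i$-tuples of independent vectors. Also, the nullity of an integer matrix cannot decrease on reduction modulo $P$.

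Suppose a $j$-dimensional subspace of $W$ is supported in a set $I$ of size $(j-0.1)s$, and let $H_I$ hold the corresponding columns. Then $[H_I,\,Hv^\circ]$ has nullity at least $j$. If $I$ misses a one of $v^\circ$, this matrix is uniform modulo $P$, and there are at most $M^{(j-0.1)s}$ such sets $I$. Otherwise $H_I$ has nullity at least $j-1$, and there are at most $M^{(j-1.1)s}$ such sets. Since $M\le P^{241}$ and $241(i-0.1)-234i<-3$ for $i\le3$, part b) fails with probability at most $4P^{-3s}$.

*Part a).* On selections, $Hv$ takes at most $(sP)^{237s}\le P^{238s}$ values. So with probability at least $0.9$, the family $\mathcal F$ of selections with $Hv=Hv^\circ$ satisfies
$$|\mathcal F|\ge P^{2s}/10\ge P^sQ^N.$$
Fix a maximal set $I$ of positions such that the subfamily $\mathcal F'$ with ones on $I$ has size at least $P^{-|I|}|\mathcal F|$. Call the blocks that miss $I$ *free*. Since $|\mathcal F'|\ge Q^N$, at least $N$ blocks are free. By maximality, any $i$ positions in free blocks are all used by at most a fraction $P^{-i}$ of $\mathcal F'$.

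Fix an exact cover, and assign its subsets to distinct free blocks. Call a position in a free block *suitable* if it carries the label of the subset assigned to that block, or carries no label when no subset is assigned. Positions are suitable independently, with a probability that is at least $\pi$ and depends only on the block.

Let $Z$ count the members of $\mathcal F'$ whose ones in the free blocks are all suitable. For independent uniform members $v,v'$ of $\mathcal F'$,
$$\frac{E Z^2}{(E Z)^2}\le E\prod_{\text{free blocks}}\Big(1+\frac{1\{v,v'\text{ agree on the block}\}}{\pi}\Big)\le\Big(1+\frac1{\pi P}\Big)^s\le2.$$
So $Z>0$ with probability at least $1/2$. Independently, no position of $I$ has a label with probability at least $0.9$. On these events some selection solves equations 1-3.

The isolation lemma of Mulmuley, Vazirani and Vazirani (1987) states that, for weights drawn as above, any nonempty family of subsets of the $M$ positions has a unique lightest member with probability at least $1/2$. The target equals that weight with probability $1/(2Ms)$. Thus a) holds with probability at least $1/(10Ms)$, which is more than twice the failure probability of b). □

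Let $W$ be any subspace containing a 0-1 vector $w$ with $s$ ones. Write $\bar v$ for the restriction of $v$ to the positions where $w$ is zero. Say that $(W,w)$ has *gap* $\Lambda$ if $\bar v$ has at least $\Lambda s$ nonzero entries for every $v\in W$ that is not a multiple of $w$. Define
$$W^{[2]}=\{V=V^T:\text{ every column of }V\text{ is in }W,\ \ V\mathbf 1=s\,\mathrm{diag}(V)\}.$$
This subspace of $\mathbb R^{M^2}$ contains $ww^T$, which has $s^2$ ones.

**Lemma 6.** If $(W,w)$ has gap $\Lambda>0$, then $(W^{[2]},ww^T)$ has gap $\Lambda^2$. If $W$ satisfies a) and b) of Lemma 5, then $(W^{[2]},ww^T)$ has gap $3/2$.

**Proof.** Part b) of Lemma 5 gives gap $0.9$. So in both cases $v\mapsto\bar v$ is one to one on $W_0=\{v\in W:\mathbf 1^Tv=0\}$. Write $V\in W^{[2]}$ as
$$V=a\,ww^T+wv^T+vw^T+V_0,$$
where $v\in W_0$ and $V_0$ is symmetric with columns in $W_0$. Let $\bar V$ be the submatrix of $V$ on the zeros of $w$. It is also the corresponding submatrix of $V_0$, and it has the same rank as $V_0$.

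The constraint $V\mathbf 1=s\,\mathrm{diag}(V)$ gives $\bar v=\mathrm{diag}(\bar V)$. Hence $\bar V=0$ only if $V$ is a multiple of $ww^T$. Otherwise $\bar V$ has at least $\Lambda s$ nonzero rows, each with at least $\Lambda s$ nonzero entries. This proves the first claim.

For the second claim, suppose first that $\bar V$ has rank at least 2. Apply b) to the span of $w$ and two independent columns of $V_0$. Then $\bar V$ has at least $1.9s$ nonzero rows, each with at least $0.9s$ nonzero entries. The total exceeds $3s^2/2$.

Suppose next that $V_0=\pm uu^T$ with $u\ne0$. If $v$ were a multiple of $u$, completing the square would give $V=a'ww^T\pm yy^T$, with $y\in W$ not a multiple of $w$. Then $yy^T\in W^{[2]}$, so $sy_i^2=y_i\mathbf 1^Ty$ for all $i$. This makes $y$ a multiple of a 0-1 vector with $s$ ones, contrary to a). Hence $w,u,v$ are independent. Since $\bar v=\mathrm{diag}(\bar V)$ has the same support as $\bar u$, part b) shows that $\bar u$ has at least $1.9s$ nonzero entries. So $\bar V$ has more than $3s^2$. □

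**Assumption (G1):** For each $p$, $G_p$ is a connected Lie group of $p\times p$ matrices. Its Lie algebra $\mathfrak g_p$ has a basis of integer matrices that can be computed in time polynomial in $p$.

**Theorem 7.** Suppose (G1) holds, and fix $\epsilon>0$ and an integer $K\ge2$. Suppose that for all large $p$, $\mathfrak g_p$ contains a regression on $\lfloor p^\epsilon\rfloor$ predictors, with a rational change of variables that can be found in randomized polynomial time. Let $(T,C)$ be $G_p$-equivariant and run in polynomial time.

a) If $(T,C)$ is resistant for $n=Kp$, then NP = RP.

b) If $(T,C)$ is resistant for $n=p^K$, then every problem in NP has a randomized algorithm that takes time $N^{O(\log\log N)}$ on inputs of size $N$.

**Proof.** We may assume that $\epsilon\le1/2$, that $\gamma<1$, and that both are rational. Scale the change of variables so that it takes integer $(Y,X,z)$ to integer $x$. Its entries have polynomially many digits, so the estimator remains resistant and polynomial time in the new variables.

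*Choice of the sizes.* Given an exact cover problem, apply Lemma 5 and then square $j$ times. Reuse the names $W\subseteq\mathbb R^M$, $w$ and $s$ for the result. Now $M=N^{O(2^j)}$. If the construction in Lemma 5 succeeds, as we suppose, Lemma 6 gives gap $\Lambda=(3/2)^{2^{j-1}}$. Put $p=\lceil(2M)^{1/\epsilon}\rceil\ge4M^2$, and choose $j$ so that
$$\Lambda\ge(4/\gamma)\,[4+\log(n/p)].\tag{4}$$
In case a), a constant $j$ suffices. In case b), the right side is $O(2^j\log N)$, so $2^j=O(\log\log N)$ suffices.

Compute an integer $D\ge1$, an integer vector $y$, and an integer $M\times r$ matrix $U$ of rank $r$ such that
$$\{v\in W:\mathbf 1^Tv=s\}=\{(y-Ub)/D:b\in\mathbb R^r\}.$$
Then $y-U\beta=Dw$ for an unknown $\beta$. If $r=0$ we already have $w$, so let $r\ge1$. Call row $a$ of $U$ *good* if $w_a=0$. For $b\ne0$, the vector $Ub\in W$ is nonzero and sums to zero, so it is not a multiple of $w$. Hence every hyperplane through the origin of $\mathbb R^r$ misses at least $\Lambda s$ good rows.

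Keep $r$ of the predictors of the regression in $\mathfrak g_p$. At least $2M>2r$ were available, so $cr\le p/2$.

*The data.* For each $i=1,\dots,n$, choose the rows of $U$ independently, each with probability $\gamma/(4s)$. Let $\Xi_i$ be a $c\times M$ matrix whose columns for unchosen rows are zero. Draw its other entries, and the entries of $e_i\in\mathbb R^c$ and of $z_i$, independently and uniformly from $\{1,\dots,4^n\}$. For an integer $t$ specified below, give the estimator the cases
$$x_i=(t\,\Xi_iy+e_i,\ \Xi_iU,\ z_i).$$
The element $I+N_{-t\beta}$ of $G_p$ maps them to
$$x_i'=(tD\,\Xi_iw+e_i,\ \Xi_iU,\ z_i).$$

Let $\Xi_i^\circ$ be $\Xi_i$ with the columns for rows that are not good set to zero. Define the clean cases
$$x_i^\circ=(e_i,\ \Xi_i^\circ U,\ z_i).$$
They are used only in the analysis, and they do not depend on $t$. We have $x_i'=x_i^\circ$ unless a row that is not good was chosen, an event of probability at most $\gamma/4$. By Markov's inequality, with probability at least $3/4$ the two data sets differ in at most $\gamma n$ cases.

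*General position.* Let $L_i\subseteq\mathbb R^r$ be the span of the good rows chosen for case $i$. If $\lceil p/2\rceil$ of the $L_i$ fail to span $\mathbb R^r$, they lie in a hyperplane spanned by good rows. There are at most $M^r$ such hyperplanes, and each contains $L_i$ with probability at most $e^{-\gamma\Lambda/4}$. By (4), the failure probability is at most
$$M^r\Big(\frac{2en}p\,e^{-\gamma\Lambda/4}\Big)^{\lceil p/2\rceil}\le M^Me^{-p}\le\frac18.$$

Condition on chosen rows for which there is no failure. As the remaining random entries range over the reals, $x_i^\circ$ ranges over the subspace $\mathcal V_i$ of cases whose $X$ has all of its rows in $L_i$. Each $\mathcal V_i$ has dimension at least $p-cr\ge p/2$, and any $\lceil p/2\rceil$ of them span $\mathbb R^p$. So any $m\le p$ of them span at least $m$ dimensions.

By Rado (1942), a family of subspaces with this property has linearly independent representatives. Given $p+1$ cases, take independent representatives for $p$ of them and zero for the last. This shows that the determinant testing their affine independence is a nonzero polynomial in the random entries. Its degree is at most $p$. A union bound over at most $2^n$ subsets shows that the clean data are in general position, except with probability at most $p2^{-n}\le1/8$.

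*Recovery of $w$.* With probability at least $1/2$, resistance therefore applies to $C'=C(x_1',\dots,x_n')$. Its eigenvalues lie in $[2^{-q},2^q]$, where $q$ is a known integer, polynomial in $n$ and free of $t$. By equivariance,
$$C=C(x_1,\dots,x_n)=(I+N_{t\beta})\,C'\,(I+N_{t\beta})^T.$$
Let the subscript $Y$ denote the first response, and let the subscript $X$ denote the first row of $X$. Then
$$C_{XX}^{-1}C_{XY}=t\beta+(C'_{XX})^{-1}C'_{XY},$$
and the last term has norm at most $4^q$.

Take $t\ge4^{q+1}\|U\|$, an integer with polynomially many digits, and put $\hat\beta=C_{XX}^{-1}C_{XY}/t$. Every entry of $(y-U\hat\beta)/D$ is within $1/4$ of the entry of $w$. Since $C_{XX}=C'_{XX}$ has eigenvalues at least $2^{-q}$, polynomially many digits of $C$ suffice to recover $w$ by rounding.

The vector of Lemma 5 is obtained from $w$ by taking diagonals $j$ times. It gives an exact cover, which can be checked. The whole procedure takes time $N^{O(2^j)}$ and never accepts a problem that has no cover. When a cover exists, it succeeds with probability at least $N^{-O(1)}$. Repeating it polynomially many times proves both parts. □

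**Theorem 8.** Suppose (G1) holds, and fix $\epsilon>0$ and an integer $K\ge2$. Suppose one of the following holds for all large $p$.

i) $\dim G_p>p^2/2+p^{1+\epsilon}$.

ii) $G_p$ is upper triangular and $\dim G_p>p^2/4+p^{1+\epsilon}$.

iii) $G_p$ includes all changes of units and $\dim G_p>p^{1+\epsilon}$.

Then no $G_p$-equivariant polynomial time MLD estimator is resistant for $n=Kp$, unless NP = RP. None is resistant for $n=p^K$, unless NP has randomized algorithms that take time $N^{O(\log\log N)}$.

**Proof.** Decrease $\epsilon$ so that it is rational and at most $1/2$. Apply Theorem 4 with $r=\lfloor p^\epsilon\rfloor$, and then apply Theorem 7. □

## 5. CONCLUSIONS

Under the conditions of Theorem 8, and unless NP = RP, a fast resistant estimator can keep half of affine equivariance but no larger limiting fraction. In particular, the loss of affine equivariance in Olive and Hawkins (2008) cannot be repaired by a better start, criterion or resampling scheme that is resistant and runs in polynomial time.

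By (2), the symplectic estimator attains the leading terms of bounds i) and ii) together. Rotation equivariance already attains the first leading term. The gain is in the second, where the dimension rises from at most $p$ to about $p^2/4$.

The size of an elemental set does not by itself determine the difficulty. For even $p$, any $p-1$ vectors are fixed by an unbounded group of symplectic maps $x\mapsto x+t(v^TJx)v$, yet pairs of cases supply enough directions. The estimators of Section 2 are fast because the group has invariant forms of low order. The groups of Section 4 are hard because they contain a large regression. These two conditions do not cover every group, and a complete classification is not claimed.

The negative results are asymptotic in $p$ and concern the least favorable clean data in general position. They say nothing about small $p$, or about clean data known to be multivariate normal. The finite sample outlier resistance of the symplectic estimator has not been studied by simulation.
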